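# BISECTION AND BESSEL'S INEQUALITY SUFFICE: THE COST OF UNKNOWN SUPPORT WITHOUT SPLINES OR PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) proves a separation for regression on an anisotropic Besov function of $k$ unknown coordinates out of $D$. Least squares over a budgeted class of one-head transformers pays an additive price for the unknown coordinates, polylogarithmic in $D$. Every estimator that is affine in the responses has worst-case risk at least $c\min\{1,(\binom Dk/n)^\beta\}$. We give a shorter, self-contained proof of both bounds, for the same estimator, under the same hypotheses and with the same logarithmic factors. The original upper bound imports a B-spline characterisation of Besov spaces, a network emulation of B-splines and an oracle inequality. Ours imports none of them. A dimension count controls the change in a local polynomial when its box is halved, and a network evaluates that polynomial by repeating one affine change of variables. The lower bound follows from Bessel's inequality, applied to a deterministic orthogonal family in the target class.

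## 1 INTRODUCTION

Most of the work in bounding the risk of an attention head has little to do with attention. In Anonymous (2027), henceforth the *source paper*, selecting the relevant tokens takes a few lines of linear algebra. The length comes from approximating a Besov function within a prescribed network budget, and from constructing priors that defeat affine rules. We ask how much of that is needed. Does the upper bound require spline theory? Must the network emulate multiplication? Does the lower bound require a Bayes risk? The answer is no in each case.

The problem is to estimate $f(x)=g(x_S)$ on $[0,1]^D$ from $n$ noisy samples. The set $S$ is one of $M=\binom Dk$ possibilities, and $g$ has effective smoothness $\bar s>1/p$, measured in $L^p$. Put

$$\alpha=\frac{2\bar s}{2\bar s+1},\qquad s_*=\bar s-\Big(\frac1p-\frac12\Big)_+,\qquad \beta=\frac{2s_*}{2s_*+1}.\tag{1}$$

The main result of the source paper is a pair of bounds, one for the transformer least-squares fit $\hat f_n$ and one for the class $\mathcal L_{\rm aff}$ of response-affine rules:

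$$\sup_f\mathcal R(\hat f_n,f)\lesssim n^{-\alpha}\log^{3\alpha}(2n)+\frac{\log^2(2D)\,[\log^2(2n)+\log\log(e^eD)]}{n},$$

$$\inf_{\hat f\in\mathcal L_{\rm aff}}\sup_f\mathcal R(\hat f,f)\gtrsim\min\{1,(M/n)^\beta\}.$$

At $D=n$ the first bound tends to zero and the second is constant.

Our contribution is the proof, which simplifies three steps.

1. **Smoothness is used through one finite difference per scale.** Match a polynomial to the means of $g$ on a few cells of a box. When the box is halved, the polynomial changes by at most a constant times the mean modulus of a single difference of $g$. Markov's inequality then produces an adaptive partition.
2. **The network performs one operation.** It finds the box containing a point and applies an affine map attached to that box. A fixed number of repetitions looks up the local polynomial and evaluates it. Depth is constant and size is linear in the number of boxes, so checking the budget is short.
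3. **The lower bound needs only orthogonal targets.** An affine rule with small bias on many orthogonal targets has large variance.

Two qualifications apply. We keep the source paper's selector, which is already simple, and reprove its error bound. The covering and least-squares arguments are standard, and we include short proofs of both.

## 2 RELATED WORK

**The original proof.** The source paper contains the only earlier proof of the pair that we know. Its upper bound rests on Lemmas 1 and 2 and Proposition 4 of Suzuki & Nitanda (2021). These supply spline emulation, an adaptive spline expansion with a coefficient-norm equivalence, and an oracle inequality; they build in turn on Yarotsky (2017), Suzuki (2019) and Schmidt-Hieber (2020). Yang & Fan (2026, Theorem 3.1) give a more recent approximation theorem for anisotropic Besov spaces, using piecewise polynomials and a multivariate Whitney theorem. It concerns fully connected networks without a bound on the weights, so it does not apply as stated to the class studied here.

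**Adaptive piecewise polynomials.** Approximation by adaptive dyadic subdivision goes back to Birman & Solomyak (1967) and DeVore & Yu (1990). Akakpo (2011, Theorems 1 and 2) treats the anisotropic case, and the conclusion of our Lemma B.2 is essentially hers. For the passage from Besov smoothness to local polynomial error, she refers to earlier work. We make that passage directly, using the average-interpolating polynomials of Donoho (1994). Controlling an interpolant under repeated halving is an idea familiar from Whitney (1957).

**Networks that follow the digits of their input.** Daubechies et al. (2021) implement the cascade algorithm for refinable functions by letting each digit of the input select a linear map. Gantumur (2026) treats tensor-product refinement, and Huybrechs (2025) approximates monomials by a related folding recursion. Our evaluation step is a cascade on polynomial coefficients, in a base so large that a fixed number of digits suffices. Working at fixed depth with polynomially large weights, and discarding thin strips around cell boundaries, follows Petersen & Voigtlaender (2018).

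**Lower bounds for linear methods.** The use of orthogonal targets with Bessel's inequality is classical in linear approximation; see Barron (1993) and the account of Hsu (2025). That argument needs more targets than observations, and here it would give only the exponent $2s_*$. Bounding the weights of a linear rule through its variance is also classical (Zhang et al., 2002; Hayakawa & Suzuki, 2020). Lemma C.1 combines the two ideas and obtains $\beta$. The mean-zero bumps to which we apply it are those of the source paper.

## 3 THE MODEL, THE TARGETS AND THE AFFINE RULES

The definitions in this section and the next are the source paper's, in slightly lighter notation.

**Assumption 3.1.** The integer $k$ is fixed and $D\ge2k$. Let $p,q\in[1,\infty]$, $s\in(0,\infty)^k$ and $F,F_\infty>0$, and suppose $\bar s:=(\sum_a1/s_a)^{-1}>1/p$.

Write $\Omega=[0,1]^k$, $s_{\max}=\max_as_a$ and $r=\lfloor s_{\max}\rfloor+1$. Let $\Delta_h^rg(x)$ be the $r$-th forward difference along $h$, set to zero unless $x,x+rh\in\Omega$. The Besov norm is

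$$\|g\|_{B^s_{p,q}}=\|g\|_p+\Big\|\Big(2^v\sup_{|h_a|\le2^{-v/s_a}\ \forall a}\|\Delta^r_hg\|_p\Big)_{v=0,1,\dots}\Big\|_{\ell^q}.\tag{2}$$

Function norms refer to Lebesgue measure unless another measure is named.

**Definition 3.2 (Targets).** Let $\mathcal G=\{g:\|g\|_{B^s_{p,q}}\le F,\ \|g\|_\infty\le F_\infty\}$. The class $\mathcal F$ consists of the maps $x\mapsto g(x_S)$ with $g\in\mathcal G$, $S\subseteq[D]$ and $|S|=k$. The coordinates of $x_S$ are listed in increasing order of index.

**Definition 3.3 (Data).** The observations are $y_i=f(x_i)+\xi_i$ for $i\le n$. The design $X=(x_i)$ is i.i.d. from a law $P_X$ on $[0,1]^D$ whose density lies between fixed constants $c_->0$ and $c_+<\infty$. The noises are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of $X$. The risk is $\mathcal R(\hat f,f)=\mathbb E\|\hat f-f\|^2_{L^2(P_X)}$.

**Definition 3.4 (Affine rules).** A rule belongs to $\mathcal L_{\rm aff}$ if $\hat f=w_0+\sum_{i=1}^ny_iw_i$ for jointly measurable functions $w_i=w_i(X,\omega,\cdot)$. Given $X$, the randomisation $\omega$ is independent of the noise, and its law does not depend on the target.

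Throughout, $C$ and $c$ are positive constants that may change between occurrences, including in exponents. They depend only on $(k,s,p,q,F,F_\infty,\sigma,c_+)$, on $c_-$ in the lower bound, and on the schedule constant $\kappa$ of Section 4.2 in the upper bound. We write $A\asymp A'$ for $cA\le A'\le CA$.

## 4 THE ONE-HEAD ESTIMATOR

### 4.1 CODES AND SELECTOR

Let $m=\lceil64k^2\log(2D)\rceil$. Fix codes $c_1,\dots,c_D\in\{\pm m^{-1/2}\}^m$ with $|\langle c_i,c_j\rangle|\le1/(4k)$ for $i\ne j$. Such codes exist: by Hoeffding's inequality, random signs fail with probability at most $D^2e^{-m/(32k^2)}\le1/4$.

The head has parameters $\mathsf q\in\mathbb R^m$, $K,V\in\mathbb R^{m\times m}$ and $R\in\mathbb R^{k\times m}$, numbering $P_{\rm sel}=2m^2+km+m$. It computes

$$z_i=\langle\mathsf q,Kc_i\rangle,\qquad\mathsf a=\operatorname{softmax}(z),\qquad h(x)=k\sum_{i=1}^D\mathsf a_i\,x_i\,RVc_i.\tag{3}$$

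### 4.2 THE BUDGETS

At resolution $N\ge2$, let $\mathcal N_N$ be the class of ReLU networks $\mathbb R^k\to\mathbb R$ with $L$ affine layers and hidden width $W$. At most $S_{\rm net}$ weights and biases are nonzero, and each has modulus at most $B$. We assume only that, for a constant $\kappa$,

$$\begin{gathered}\kappa^{-1}\log(2N)\le L\le\kappa\log(2N),\qquad\max(N,k)\le W\le\kappa N,\\ N+2L\le S_{\rm net}\le\kappa N\log(2N),\qquad N\le B\le(2N)^\kappa.\end{gathered}\tag{4}$$

**Remark 4.1 (The original schedule is covered).** Definition C.6 of the source paper rounds $N$ to an integer $N^\dagger\in[N,2^kN)$ and takes

$$\begin{gathered}L=3+2Q_0\lceil A_0+\bar s\log_2N^\dagger+\log_2\log(2N^\dagger)\rceil,\qquad W=\mathsf EN^\dagger W_0,\\ S_{\rm net}=\mathsf EN^\dagger(LW_0^2+1)+2W+1,\qquad B=C_B(2N^\dagger)^{b_0}.\end{gathered}$$

Its constants depend only on the parameters of Assumption 3.1. They satisfy $Q_0,\mathsf E,C_B,b_0\ge1$, $A_0\ge5$ and $W_0\ge20k$. Hence (4) holds, with $\kappa$ depending only on those parameters.

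The remaining quantities are exactly those of the source paper:

$$\bar L=(WB)^L,\qquad\tau=2\log\big(e+6kD\bar L(N^\dagger)^{\bar s}\big),\qquad B_{\rm sel}=2\sqrt k\,\tau,$$

$$L_{\rm sel}=6k^{3/2}m^3B_{\rm sel}^3,\qquad\Xi_N=\log(1+2nB_{\rm sel}L_{\rm sel}\bar L),\qquad\bar\Xi_{n,D}=\max_{2\le N\le n}\Xi_N.$$

Each layer is $WB$-Lipschitz for the maximum norm, so every member of $\mathcal N_N$ is $\bar L$-Lipschitz.

### 4.3 THE CLASS AND ITS LEAST-SQUARES FIT

Let $\Pi$ be the coordinatewise projection onto $\Omega$, and let $\mathcal C$ clip to $[-F_\infty,F_\infty]$. The class $\mathcal H_N$ consists of the maps $\mathcal C\circ\Phi\circ\Pi\circ h$, where $\Phi\in\mathcal N_N$ and all parameters of $h$ lie in $[-B_{\rm sel},B_{\rm sel}]$.

**Definition 4.2 (Estimator).** Put $t_n=(n/\log^3(2n))^{1/(2\bar s+1)}$ and $N_n=\max\{2,\min(n,\lfloor t_n\rfloor)\}$. Then $\hat f_n$ is any measurable minimiser of $\sum_i(y_i-T(x_i))^2$ over $T\in\mathcal H_{N_n}$.

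The parameter set is compact and the loss is jointly continuous, so one may take the lexicographically first minimising parameter.

## 5 MAIN RESULTS: THE TWO BOUNDS AND THE REASONS FOR THEM

### 5.1 WHAT THE HEAD ACHIEVES

**Theorem 5.1 (Upper bound; Anonymous, 2027, Theorem 5.1).** *For every schedule satisfying (4), in particular the original one, and for all $n\ge2$ and $D\ge2k$,*

$$\sup_{f\in\mathcal F}\mathcal R(\hat f_n,f)\le C\Big[n^{-\alpha}\log^{3\alpha}(2n)+\frac{P_{\rm sel}\bar\Xi_{n,D}}n+\frac1n\Big].$$

*Moreover, $\bar\Xi_{n,D}\le C[\log^2(2n)+\log\log(e^eD)]$.*

### 5.2 HOW A NETWORK EVALUATES A POLYNOMIAL WITHOUT MULTIPLYING

Suppose a network holds a point $u\in\Omega$ and the coefficients of a polynomial $\pi$. Cut $\Omega$ into cubes of side $1/b$, and let $\phi$ map $\Omega$ affinely onto the cube containing $u$. The update

$$(u,\pi)\longmapsto(\phi^{-1}(u),\ \pi\circ\phi)$$

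preserves the value $\pi(u)$ and reduces the Lipschitz constant of $\pi$ by a factor of at least $b$. After $d$ updates, the constant coefficient is within $O(b^{-d})$ of that value.

On each cube the update is affine in the point and the coefficients, so ReLU gates implement it exactly away from the faces. With $b^k\asymp N$, a fixed number $d=\lceil k\bar s\rceil$ of updates gives accuracy $O(N^{-\bar s})$. The same gates load the initial polynomial from an adaptive partition. Appendix B gives the proof.

### 5.3 WHAT NO AFFINE RULE ACHIEVES

**Theorem 5.2 (Lower bound; Anonymous, 2027, Theorem 5.2).** *For all $\hat f\in\mathcal L_{\rm aff}$, $n\ge1$ and $D\ge2k$,*

$$\sup_{f\in\mathcal F}\mathcal R(\hat f,f)\ge c\min\{1,(M/n)^\beta\}.$$

By (1), $\beta=\alpha$ when $p\ge2$, so this includes both cases of the original statement.

### 5.4 WHY ORTHOGONALITY PRODUCES THE FACTOR $M$

For every power of two $Q$, the ball $\mathcal G$ contains $Q$ orthogonal functions of norm $\theta\asymp Q^{-s_*}$, each with mean zero in every variable. Placing them on all supports gives $MQ$ orthogonal targets. An affine rule that recovers half of each must have variance at least $cMQ/n$, by Bessel's inequality. Its worst-case risk is therefore at least $c\min\{Q^{-2s_*},MQ/n\}$, and it remains to choose $Q$. Appendix C gives the proof.

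## 6 WHAT THIS DOES AND DOES NOT SIMPLIFY

The original proof uses nineteen lemmas and propositions, three of them imported without proof. The proof below uses nine, all proved here. The table shows which arguments disappear.

| Step | Source paper | This paper |
|---|---|---|
| Using smoothness | Imported B-spline expansion, norm equivalence and adaptive truncation | A dimension count and Markov's inequality |
| Building the network | Imported spline emulation, then overlap and level counts | One gate formula, repeated a fixed number of times |
| Meeting the budget | Atom count and separate bounds for five kinds of parameter | One rescaling, valid for every schedule obeying (4) |
| Least squares | Imported oracle inequality | One exponential moment |
| Affine lower bound | Two priors, exact affine Bayes risk, a trace inequality and continuous optimisation | An orthogonal family and Bessel's inequality |

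The selector and the parameter-grid cover are unchanged in substance. Our approximation step uses two features of this problem: the hypothesis $\bar s>1/p$ and the output clip. It does not reprove the theorems of Suzuki & Nitanda (2021) or Yang & Fan (2026) in their full range.

The scope of the results is also unchanged. The upper bound concerns an exact minimiser, $k$ is fixed, and clipped affine rules are not covered. We make no comparison between the values of the constants in the two proofs.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model (Claude, Anthropic). It has not been refereed or machine-verified.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4 state all hypotheses, and Appendices A–C contain the complete proofs. No argument relies on computation.

## A ONE FAMILY OF BOXES FOR BOTH PROOFS

Boxes are axis-parallel, and partitions are understood up to null sets. For a box $I$, let $\phi_I:\Omega\to I$ be the bijection that is affine and increasing in each coordinate. Write $\operatorname{av}_I$ for the mean over $I$.

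**Lemma A.1 (Bisection).** *There are partitions $\mathcal D_j$ of $\Omega$, $j\ge0$, into $2^j$ boxes with common side lengths $\ell_{j,1},\dots,\ell_{j,k}$ satisfying $\ell_{j,a}^{s_a}\asymp2^{-j\bar s}$. The partition $\mathcal D_{j+1}$ is obtained by halving every box of $\mathcal D_j$ in one direction $a(j)$.*

*Proof.* Always halve a direction in which $\ell_{j,a}^{s_a}$ is largest. By induction, these $k$ numbers stay within a factor $2^{s_{\max}}$ of one another. Their geometric mean with weights $\bar s/s_a$ is $(\prod_a\ell_{j,a})^{\bar s}=2^{-j\bar s}$. □

We call $j$ the *level* of a box in $\mathcal D_j$.

## B PROOF OF THEOREM 5.1

### B.1 LOCAL POLYNOMIALS

Let $\mathcal P$ be the space of polynomials of degree less than $r$ in each of $k$ variables. Divide each side of a box $I$ into $r$ equal parts. Let $P_Ig\in\mathcal P$ have the same means as $g$ on the resulting $r^k$ cells.

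This polynomial exists and is unique. In one variable, a polynomial with mean zero on $r$ disjoint intervals has $r$ roots, so the map from $\mathcal P$ to its means is invertible. In $k$ variables that map is a tensor product of invertible maps. Rescaling to $\Omega$ gives

$$\|P_Ig\|_{L^\infty(I)}\le C\operatorname{av}_I|g|.\tag{5}$$

Let $h_j$ be the vector of length $\ell_{j,a(j)}/(2r)$ in direction $a(j)$. For $I\in\mathcal D_j$, put $e(I)=\operatorname{av}_I|\Delta^r_{h_j}g|$.

**Lemma B.1 (One halving).** *If $I'\in\mathcal D_{j+1}$ is a half of $I\in\mathcal D_j$, then $\|P_{I'}g-P_Ig\|_{L^\infty(I)}\le Ce(I)$.*

*Proof.* Rescale and relabel so that $I=\Omega$ and $a(j)=1$. Let $\mu(g)$ be the array of means of $g$ on the uniform $2r\times r\times\dots\times r$ grid. Both $P_Ig$ and $P_{I'}g$ are linear functions of $\mu(g)$.

Let $\mathsf D$ take the $r$-th differences of such an array along its first index. Its kernel has dimension $r^k$, because the first $r$ entries of each row are free and determine the rest. The kernel contains $\mu(\mathcal P)$, which also has dimension $r^k$. The two spaces are therefore equal.

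Since $P_{I'}-P_I$ vanishes on $\mathcal P$, it follows that $P_{I'}g-P_Ig$ is a linear function of $\mathsf D\mu(g)$. This function depends only on $k$, $r$ and the choice of half. The entries of $\mathsf D\mu(g)$ are the means of $\Delta^r_{h_j}g$ over the cells in the lower half of $I$, so each has modulus at most $2r^ke(I)$. □

**Lemma B.2 (Adaptive partition).** *For every $g\in\mathcal G$ and integer $Q\ge2$, there is a partition $\mathcal I$ of $\Omega$ into at most $CQ$ boxes, with sides at least $Q^{-C}$, such that*

$$\|g-P_Ig\|_{L^\infty(I)}\le CQ^{-\bar s}\qquad(I\in\mathcal I).$$

*Proof.* We may assume $p<\infty$: otherwise replace $p$ by a finite exponent exceeding $\max(1,1/\bar s)$, which does not increase (2). By (2) and Lemma A.1, $\|\Delta^r_{h_j}g\|_p\le C2^{-j\bar s}$. Jensen's inequality gives

$$\sum_{I\in\mathcal D_j}e(I)^p\le2^j\|\Delta_{h_j}^rg\|_p^p\le C2^{j(1-\bar sp)}.\tag{6}$$

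Put $j_0=\lceil\log_2Q\rceil$ and $\gamma=(\bar s-1/p)/2>0$. For $i\ge0$, call a box $I$ of level $j_0+i$ *bad* if $e(I)>2^{-j_0\bar s-\gamma i}$. By (6) and Markov's inequality, that level has at most $C2^{j_0-\gamma pi}$ bad boxes. In particular, every bad box has level at most $Cj_0$.

Starting from $\Omega$, halve each box that has level below $j_0$ or contains a bad box, possibly itself. A bad box of level $j_0+i$ lies in $i+1$ boxes of level at least $j_0$. The number of halvings is thus at most

$$2^{j_0}+C\sum_{i\ge0}(i+1)2^{j_0-\gamma pi}\le CQ.$$

Let $\mathcal I$ be the final partition. Its boxes have level at most $Cj_0$, hence sides at least $Q^{-C}$.

Let $P_jg$ equal $P_Ig$ on each $I\in\mathcal D_j$. Then $P_jg\to g$ in $L^1$. Indeed, (5) bounds the operators $P_j$ uniformly on $L^1$. They converge to the identity on continuous functions, because they preserve constants and the diameters of the boxes tend to zero.

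Finally, a box $I\in\mathcal I$ has level at least $j_0$ and contains no bad box. Summing Lemma B.1 over the finer levels gives, for all large $j$,

$$\|P_jg-P_Ig\|_{L^\infty(I)}\le C\sum_{i\ge0}2^{-j_0\bar s-\gamma i}\le CQ^{-\bar s}.$$

Let $j\to\infty$ along a subsequence that converges almost everywhere. □

### B.2 THE NETWORK

**Proposition B.3 (Approximation within the budget).** *There is a constant integer $N_0\ge2$ such that, for all $N\ge N_0$ and $g\in\mathcal G$, some $\Phi\in\mathcal N_N$ satisfies $\|\mathcal C\circ\Phi-g\|_2\le CN^{-\bar s}$.*

*Proof.* Let $Q=b^k$, for an integer $b\ge2$ chosen in Step 3, and let $d=\lceil k\bar s\rceil$. Take $\mathcal I$ from Lemma B.2. Let $\mathcal U$ be the partition of $\Omega$ into $Q$ cubes of side $1/b$.

**Step 1 (the recursion).** For $x\in\Omega$, define $(u_t,\pi_t)\in\Omega\times\mathcal P$ by

$$\begin{aligned}(u_0,\pi_0)&=\big(\phi_I^{-1}(x),\ (P_Ig)\circ\phi_I\big)&&\text{where }x\in I\in\mathcal I,\\ (u_{t+1},\pi_{t+1})&=\big(\phi_I^{-1}(u_t),\ \pi_t\circ\phi_I\big)&&\text{where }u_t\in I\in\mathcal U,\quad0\le t<d.\end{aligned}$$

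By (5), $\|\pi_t\|_\infty\le\|\pi_0\|_\infty\le C$. Since $\mathcal P$ is finite-dimensional, all coefficients of the $\pi_t$ are bounded by $C$, and so is the Lipschitz constant of $\pi_0$ on $\Omega$. Hence $\pi_d$ is $Cb^{-d}$-Lipschitz on $\Omega$. Also $\pi_d(u_d)=\pi_0(u_0)$, which is within $CQ^{-\bar s}$ of $g(x)$ by Lemma B.2. Therefore

$$|\pi_d(0)-g(x)|\le Cb^{-d}+CQ^{-\bar s}\le CQ^{-\bar s}\quad\text{for a.e. }x.\tag{7}$$

**Step 2 (the gates).** Identify a polynomial with its coefficient vector. Each of the $d+1$ updates sends a state $Z=(u,\pi)$ to $A_I(Z)$, where $I$ is the box containing $u$; in the first update, $Z=u=x$. The maps $A_I$ are affine, with coefficients bounded by $Q^C$. Thus $\|A_I(Z)\|_\infty\le Q^C$ for every box $I$ and every state that occurs.

For $I=\prod_a[l_a,l_a']$, let $\rho_I(u)=\sum_a[(l_a-u_a)_++(u_a-l'_a)_+]$ be the $\ell^1$ distance from $u$ to $I$. Replace the update by the coordinatewise formula

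$$Z'=\sum_I\Big[\big(A_I(Z)-\lambda\rho_I(u)\big)_+-\big(-A_I(Z)-\lambda\rho_I(u)\big)_+\Big].\tag{8}$$

A summand equals $A_I(Z)$ if $u\in I$, and vanishes if $\lambda\rho_I(u)\ge\|A_I(Z)\|_\infty$.

Put $\delta=Q^{-2\bar s}$, and call $x$ *good* if $u_0,\dots,u_d$ all lie in $[\delta,1-\delta]^k$. For good $x$, the point entering each update is at distance at least $\delta Q^{-C}$ from every box except its own. If $\lambda$ is a sufficiently large fixed power of $Q$, then (8) reproduces every update exactly.

If $x$ is uniform on $\Omega$, so is each $u_t$. The points that are not good therefore have measure at most $2k(d+1)\delta$. Let $\Phi$ apply (8) for all $d+1$ updates and return the constant coefficient. Using (7) on good points and the clip elsewhere gives

$$\|\mathcal C\circ\Phi-g\|_2^2\le CQ^{-2\bar s}+4F_\infty^2\cdot2k(d+1)\delta\le CQ^{-2\bar s}.\tag{9}$$

**Step 3 (the budget).** Formula (8) takes three hidden layers. The first holds $(\pm Z)_+$ and the $2k$ terms of each $\rho_I$. The second holds the positive parts in (8), and the third holds $(\pm Z')_+$. The first two layers have $O(Q)$ units with $O(1)$ inputs each. The third has $O(1)$ units with $O(Q)$ inputs each.

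So $\Phi$ has $L_0=3d+4$ affine layers. Duplicate its readout with the opposite sign. For constants $C',C''\ge1$, the width and the number of nonzero parameters are then at most $C'Q$, and all parameters are bounded by $H=Q^{C''}$. Choose $b$ maximal with $C'b^k\le N$. For large $N$ we have $b\ge2$ and $Q\asymp N$, so (9) is the required error bound.

Divide the weights of layer $l$ by $H$ and its biases by $H^l$. All parameters are now bounded by $1$. By homogeneity, applying ReLU to the two readouts gives $H^{-L_0}(\pm\Phi)_+$. Append $L-L_0$ layers, each multiplying these two numbers by $\chi=H^{L_0/(L-L_0)}$, the last also subtracting them.

The result computes $\Phi$ with $L$ layers, width at most $N$ and at most $N+2L$ nonzero parameters. For large $N$, (4) gives $L\ge(C''+1)L_0$, and hence $\chi\le Q\le N\le B$. After padding with zero units, the network belongs to $\mathcal N_N$. □

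### B.3 THE SELECTOR

The parameters in the next proof are the whitened witness of the source paper.

**Lemma B.4 (Selection).** *For every support $S$, some head with parameters bounded by $B_{\rm sel}$ satisfies $\|h(x)-x_S\|_\infty\le N^{-\bar s}/\bar L$ on $[0,1]^D$.*

*Proof.* Let $C_S$ have columns $(c_i)_{i\in S}$, and put $G=C_S^\top C_S$. Then $\|G-I_k\|_{1\to1}\le1/4$, so $\|G^{-1}\|_{1\to1}\le4/3$. Take

$$R=G^{-1}C_S^\top,\qquad\mathsf q=\tau R^\top\mathbf 1,\qquad K=V=I_m.$$

Each column of $R$ has $\ell^1$ norm at most $4k/(3\sqrt m)\le1$. All parameters are therefore bounded by $\tau\le B_{\rm sel}$.

We have $RC_S=I_k$, and $\|Rc_i\|_1\le1/3$ for $i\notin S$. The logits $z_i=\tau\mathbf 1^\top Rc_i$ thus equal $\tau$ on $S$ and are at most $\tau/3$ elsewhere. Hence $\varepsilon:=\sum_{i\notin S}\mathsf a_i\le De^{-2\tau/3}/k$, and

$$h(x)=(1-\varepsilon)x_S+k\sum_{i\notin S}\mathsf a_ix_iRc_i.$$

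The error is at most $2k\varepsilon\le2De^{-\tau/2}\le N^{-\bar s}/\bar L$. □

### B.4 COVERING AND LEAST SQUARES

The next two arguments are standard. The first is a parameter grid, as in Schmidt-Hieber (2020) and the source paper. The second is an exponential-moment bound in the tradition of Barron (1991).

**Lemma B.5 (Cover).** *For $2\le N\le n$, the class $\mathcal H_N$ contains a $1/n$-net $\mathcal T$ for the supremum norm with $\log|\mathcal T|\le2P_{\rm sel}\Xi_N+CN\log^3(2n)$.*

*Proof.* Write $h=\sum_i\mathsf a_iv_i$ with $v_i=kx_iRVc_i$, and let $\partial$ denote differentiation in one parameter. The entries of $v_i$, $\partial v_i$ and $\partial z_i$ are bounded by $\Lambda=km^2B_{\rm sel}^2$. Hence

$$\partial h=\sum_i\mathsf a_i\big[\partial v_i+(v_i-h)\,\partial z_i\big]$$

has entries bounded by $3\Lambda^2$. In maximum norms, $h$ is therefore Lipschitz in its parameters with constant $3\Lambda^2P_{\rm sel}\le12k^2m^6B_{\rm sel}^4\le L_{\rm sel}^2$. Round each parameter to accuracy $1/(2n\bar LL_{\rm sel}^2)$. This changes the candidate by at most $1/(2n)$, and needs at most $1+2nB_{\rm sel}\bar LL_{\rm sel}^2\le e^{2\Xi_N}$ values per parameter.

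For the network, put $\Gamma=2WB$. On $\Omega$, the outputs of layer $l$ are bounded by $\Gamma^l$. Changing the parameters of that layer by at most $\epsilon$ changes its output by at most $\epsilon\Gamma^l$. The later layers amplify this by at most $\Gamma^{L-l}$. Rounding all nonzero parameters to accuracy $1/(2nL\Gamma^L)$ therefore changes the candidate by at most $1/(2n)$.

There are at most $2LW^2$ parameter positions. Listing $S_{\rm net}$ positions and their values shows that there are at most $[2LW^2(1+2nBL\Gamma^L)]^{S_{\rm net}}$ rounded networks. By (4), the logarithm of this number is at most $CN\log^3(2n)$. □

**Lemma B.6 (Least squares).** *Let $f\in\mathcal F$, let $\hat f$ be a measurable least-squares minimiser over $\mathcal H_N$, and let $\mathcal T\subseteq\mathcal H_N$ be a finite $1/n$-net. Then*

$$\mathcal R(\hat f,f)\le4\inf_{T\in\mathcal H_N}\|T-f\|^2_{L^2(P_X)}+C\,\frac{1+\log|\mathcal T|}n.$$

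*Proof.* Write $\|\cdot\|$ for the $L^2(P_X)$ norm. For $T\in\mathcal H_N$ and $u=T-f$, set

$$G_T=\sum_i\big[2\xi_iu(x_i)-u(x_i)^2\big],\qquad Y_T=G_T+\tfrac n4\|u\|^2.$$

Least squares maximises $G_T$, and $\mathbb EG_T=-n\|u\|^2$ for fixed $T$.

Put $\eta=1/(4\sigma^2+2F_\infty^2)$. Integrate out the Gaussian noise, and use $e^{-t}\le1-t/2$ on $[0,1]$, to get

$$\mathbb Ee^{\eta G_T}\le\big(\mathbb Ee^{-\eta u(x_1)^2/2}\big)^n\le\big(1-\eta\|u\|^2/4\big)^n\le e^{-\eta n\|u\|^2/4}.$$

Thus $\mathbb Ee^{\eta Y_T}\le1$, and Jensen's inequality gives $\mathbb E\max_{T\in\mathcal T}Y_T\le\eta^{-1}\log|\mathcal T|$.

Moving a candidate to a nearest net point changes $Y_T$ by at most $\frac2n\sum_i|\xi_i|+5F_\infty$. For every fixed $T$, the inequality $G_{\hat f}\ge G_T$ now yields

$$\tfrac n4\mathcal R(\hat f,f)-n\|T-f\|^2\le\mathbb EY_{\hat f}\le\eta^{-1}\log|\mathcal T|+2\sigma+5F_\infty.\qquad\square$$

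### B.5 THE RATE

*Proof of Theorem 5.1.* We have $t_n\le n$ and

$$t_n^{-2\bar s}=\frac{t_n\log^3(2n)}n=n^{-\alpha}\log^{3\alpha}(2n).\tag{10}$$

If $t_n<N_0$, the clip bounds the risk by $4F_\infty^2\le Ct_n^{-2\bar s}$, as required. Otherwise $N:=N_n=\lfloor t_n\rfloor$ is at least $\max(N_0,t_n/2)$.

Given $f(x)=g(x_S)$, take $\Phi$ from Proposition B.3 and $h$ from Lemma B.4, and let $T=\mathcal C\circ\Phi\circ\Pi\circ h$. Since $\Phi$ is $\bar L$-Lipschitz, $|T(x)-\mathcal C(\Phi(x_S))|\le N^{-\bar s}$. The density of $x_S$ is at most $c_+$, so $\|T-f\|_{L^2(P_X)}\le CN^{-\bar s}$. Lemmas B.5 and B.6 give

$$\mathcal R(\hat f_n,f)\le C\Big[N^{-2\bar s}+\frac{N\log^3(2n)+P_{\rm sel}\Xi_N+1}n\Big],$$

and (10) gives the stated bound.

For the last assertion, let $2\le N\le n$. By (4), $\log\bar L\le C\log^2(2n)$. Both $m$ and $B_{\rm sel}$ are then at most $C[\log(2D)+\log^2(2n)]$. Substituting these bounds in $\Xi_N$ gives $\Xi_N\le C[\log^2(2n)+\log\log(e^eD)]$. □

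## C PROOF OF THEOREM 5.2

### C.1 SMALL BIAS FORCES LARGE VARIANCE

**Lemma C.1 (Orthogonal targets).** *Let $\psi_1,\dots,\psi_J$ be orthonormal in $L^2([0,1]^D)$, and suppose that $\theta>0$ and $\pm\theta\psi_l\in\mathcal F$ for all $l$. Then every $\hat f\in\mathcal L_{\rm aff}$ satisfies*

$$\sup_{f\in\mathcal F}\mathcal R(\hat f,f)\ge\frac{c_-}4\min\Big\{\theta^2,\ \frac{\sigma^2J}{c_+n}\Big\}.$$

*Proof.* Let $\rho=\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2$. The worst-case risk is at least $c_-\rho$, so we may assume $\rho<\theta^2/4$. All sums over $i$ run from $1$ to $n$.

Given $(X,\omega)$, the variance of $\hat f(x)$ is $\sigma^2\sum_iw_i(x)^2$. Integrating gives

$$\mathbb E\sum_i\|w_i\|_2^2\le\rho/\sigma^2.\tag{11}$$

Run the rule on the targets $\theta\psi_l$ and $-\theta\psi_l$ with the same $(X,\omega,\xi)$. Half the difference of the two errors is $\theta(\sum_i\psi_l(x_i)w_i-\psi_l)$. Its expected squared norm is at most $\rho<\theta^2/4$. Pairing with $\psi_l$ therefore gives

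$$\mathbb E\sum_i\psi_l(x_i)\langle w_i,\psi_l\rangle\ge\tfrac12.$$

Sum over $l$, and apply Cauchy–Schwarz, Bessel's inequality and (11):

$$\frac{J^2}4\le\Big(\mathbb E\sum_{i,l}\psi_l(x_i)^2\Big)\Big(\mathbb E\sum_{i,l}\langle w_i,\psi_l\rangle^2\Big)\le c_+nJ\cdot\frac\rho{\sigma^2}.\qquad\square$$

### C.2 AN ORTHOGONAL FAMILY IN THE CLASS

**Lemma C.2 (The family).** *For every $Q=2^j$ with $j\ge0$, the hypothesis of Lemma C.1 holds with $J=MQ$ and $\theta=cQ^{-s_*}$.*

*Proof.* Fix a smooth function, compactly supported in $(0,1)$, with integral zero and unit $L^2$ norm. Let $\zeta$ be its $k$-fold tensor power. For $t\in\mathbb R^{\mathcal D_j}$, let $g_t$ equal $t_I\,\zeta\circ\phi_I^{-1}$ on each $I\in\mathcal D_j$, and zero outside $\Omega$. Write $|t|_p$ for the $\ell^p$ norm under the uniform probability measure on $\mathcal D_j$. Then $\|g_t\|_p=\|\zeta\|_p|t|_p$ for every $p$. In particular, $t\mapsto g_t$ is an isometry for $p=2$.

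We use $\|\Delta_h^rg_t\|_p\le\min\{2^r\|g_t\|_p,\|(h\cdot\nabla)^rg_t\|_p\}$. The second bound follows by writing each difference as the integral of a derivative. The bumps have disjoint supports, so

$$\|\Delta_h^rg_t\|_p\le C|t|_p\min\Big\{1,\ \max_a(|h_a|/\ell_{j,a})^r\Big\}.$$

Put $y=2^vQ^{-\bar s}$. If $|h_a|\le2^{-v/s_a}$, Lemma A.1 gives $|h_a|/\ell_{j,a}\le Cy^{-1/s_a}$. The $v$-th term of (2) is thus at most $CQ^{\bar s}|t|_p\min\{y,y^{1-r/s_{\max}}\}$. Since $r>s_{\max}$, summing the two geometric tails gives

$$\|g_t\|_{B^s_{p,q}}\le CQ^{\bar s}|t|_p,\qquad\|g_t\|_\infty\le C|t|_\infty.\tag{12}$$

Now let $t$ run through a basis that is orthonormal for $|\cdot|_2$.

- If $p\ge2$, take the rows of the Hadamard matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes j}$. They have $|t|_p=|t|_\infty=1$.
- If $p<2$, take the coordinate vectors multiplied by $\sqrt Q$. They have $|t|_p=Q^{1/2-1/p}$ and $|t|_\infty=Q^{1/2}\le Q^{s_*}$, because $\bar s>1/p$.

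In either case, both norms in (12) are at most $CQ^{s_*}$. Hence $\pm cQ^{-s_*}g_t\in\mathcal G$ for a small constant $c$.

Each $g_t$ integrates to zero in every single variable. If $S\ne S'$, integrating first over a coordinate in $S\setminus S'$ shows that $g_t(x_S)$ and $g_{t'}(x_{S'})$ are orthogonal. The $MQ$ functions $x\mapsto g_t(x_S)$ are therefore orthonormal. □

### C.3 THE CHOICE OF SCALE

*Proof of Theorem 5.2.* Let $Q_*=\max\{1,(n/M)^{1/(2s_*+1)}\}$, and take the power of two $Q\in[Q_*,2Q_*)$. Then $MQ/n\ge Q^{-2s_*}$. Lemmas C.1 and C.2 give

$$\sup_{f\in\mathcal F}\mathcal R(\hat f,f)\ge c\min\{Q^{-2s_*},MQ/n\}\ge cQ_*^{-2s_*}=c\min\{1,(M/n)^\beta\}.\qquad\square$$
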